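\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathpazo}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\thr}{\mathrm{thr}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Additive loss and the shape of the growth]{Additive Loss and the Shape of the Growth\\ in Repeated Rent-or-Buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In repeated rent-or-buy with reset price $K$, Schiavo proved that the threshold rule loses at most $(2P-1)K$ when the growth has $P$ constant runs. We ask which other shapes of growth are as cheap as a constant run, and answer the question on the whole scale of $p$-concavity. Suppose that the growth consists of $p$-concave pieces of length at most $n$. In units of $K$, the worst-case loss of the threshold rule per piece is bounded for each $p>0$, which includes linear and concave growth. For log-concave growth it is $\log^*n+O(1)$. It has order $\log\log n$ for $-\frac12<p<0$, where we find the leading constant, and order $\log n$ for $p\le-\frac12$. The best deterministic rule has its transition elsewhere. Its loss per piece is bounded for each $p>-\frac12$, has order $\log\log n$ for $p=-\frac12$ if it is told $n$, and has order $\log n$ for $p<-\frac12$. The main tool is a second-order bound, in which the trend of the growth cancels between the rule and the optimum.
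\end{abstract}

\keywords{Online algorithms, rent-or-buy, dynamic TCP acknowledgment, additive guarantees, lot sizing, log-concavity}

\maketitle

\section{Introduction}\label{sec:intro}

In repeated rent-or-buy, a history grows by an increment $a_t\ge0$ after each call $t<T$, and every call is charged the current history as \emph{rent}. For a price $K$, a call can also \emph{reset} the history to zero. An online rule sees only the past increments, and its \emph{loss} is its cost minus that of the best schedule in hindsight. This discrete form of dynamic TCP acknowledgment \cite{dooly} was studied by Schiavo \cite{schiavo} as a model for timing the summaries of an LLM agent. The sequence $(a_t)$ is the \emph{growth}. A growth that ramps up, peaks and fades is simple to describe, although it changes at every call. How much must a rule lose on it?

\subsection*{What is known.}
The \emph{threshold rule} resets as soon as the rent paid since its last reset reaches $K$. Its competitive ratio is $2$, which is optimal among deterministic rules \cite{dooly, schiavo}. If the growth has $P$ constant runs, the rule loses at most $(2P-1)K$, and this is sharp \cite[Theorem~1]{schiavo}. That bound extends to growth within a factor $1+\varepsilon$ of $P$ runs, at a cost of about $\varepsilon$ times the optimum. Neither statement handles a trend well. For the ramp $a_t=Kt/T$, the first gives a bound of order $TK$, and the second gives nothing below order $\sqrt T\,K$.

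\subsection*{Our result.}
We replace runs by pieces of a given shape. A positive sequence is \emph{$p$-concave} if $a_t^p/p$ is concave, or, for $p=0$, if $\ln a_t$ is concave. This is the usual scale of generalized concavity \cite{borell}. It passes through concave sequences at $p=1$ and log-concave ones at $p=0$, and for $p<0$ it admits the power law $t^{1/p}$. The classes grow as $p$ decreases.

Let $\cS(p,Q,n)$ be the set of sessions whose growth can be cut into at most $Q$ \emph{pieces} of at most $n$ increments, each $p$-concave or identically zero. No rule is told where the pieces are. Let $L^{\thr}(p,Q,n)$ be the supremum of the loss of the threshold rule on this set, divided by $QK$. Throughout, implied constants depend only on $p$, and $\log^*n$ is the number of applications of $\log_2$ that bring $n$ to at most $1$.

\begin{thm}[Main Theorem]\label{thm:main}
Let $p\in\mathbb R$. For all $K>0$, $Q\ge1$ and $n\ge n_0(p)$,
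\[
L^{\thr}(p,Q,n)=
\begin{cases}
O(1) & \text{if } p>0,\\[2pt]
\log^*n+O(1) & \text{if } p=0,\\[2pt]
\dfrac{\ln\ln n}{\ln(1/|p|-1)}+O(1) & \text{if } -\frac12<p<0,\\[8pt]
\Theta(\log n) & \text{if } p\le-\frac12.
\end{cases}
\]
\end{thm}

So a concave piece costs a constant number of reset prices, whatever its length and range, and the loss on the ramp is $O(K)$. We do not optimize this constant, and on constant runs the bound of \cite{schiavo} remains the better one. A log-concave piece is almost as cheap, but its loss is unbounded. On the single sequence $a_t=K2^{1-t}$ the rule already loses $K(\log^*T-O(1))$.

\subsection*{The proof.}
On a rising or falling growth, the cost of a cycle differs from its constant-rate value by a term proportional to the trend. In absolute value these terms can add up to order $\log n$. But the rule and the optimum incur almost the same terms, wherever their cycles start. After cancelling them we are left with a second-order error (Proposition~\ref{prop:second}), which is summable on a $p$-concave piece when $p>-\frac12$. This covers the growth as long as it changes little within a cycle. What remains is a steep final decay. There the rule loses at most one reset price per cycle, and we count the cycles.

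\subsection*{The rule or the shape?}
Let $L^\star(p,Q,n)$ be the infimum, over all deterministic rules, of the worst-case loss on $\cS(p,Q,n)$, again divided by $QK$.

\begin{thm}[The best rule]\label{thm:best}
Let $p\in\mathbb R$. For all $K>0$, $Q\ge1$ and $n\ge n_0(p)$,
\[
L^\star(p,Q,n)=
\begin{cases}
O(1) & \text{if } p>-\frac12,\\
\Theta(\log\log n) & \text{if } p=-\frac12,\\
\Theta(\log n) & \text{if } p<-\frac12.
\end{cases}
\]
The first bound is attained by a rule that depends only on $p$ and $K$, and the second by a rule that is also told $n$.
\end{thm}

Thus a bounded loss per piece is possible exactly when $p>-\frac12$, and the threshold rule achieves it exactly when $p>0$. In between, it suffices to lower the threshold geometrically during a steep decay. Table~\ref{tab:loss} puts the two theorems side by side.

\begin{table}[h]
\centering\small
\caption{Order of the worst-case loss per piece, in units of $K$.}\label{tab:loss}
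\begin{tabular}{@{}llll@{}}
\toprule
shape & example & threshold rule & best deterministic rule\\
\midrule
$p>0$ & $t$, $\sqrt t$, $t^2$ & bounded & bounded\\
$p=0$ & $2^{-t}$ & $\log^*n$ & bounded\\
$-\frac12<p<0$ & $t^{-3}$ & $\log\log n$ & bounded\\
$p=-\frac12$ & $t^{-2}$ & $\log n$ & $\log\log n$ (told $n$)\\
$p<-\frac12$ & $t^{-1}$ & $\log n$ & $\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work.}
The closest work is \cite{schiavo}. We take from it the model, the additive viewpoint, and the idea of measuring each call against a single-rate problem. Other recent guarantees for TCP acknowledgment concern regret against online experts \cite{harada} and general delay costs \cite{bhore}. They do not use the shape of the input.

Demand with a trend is a classical subject in offline lot sizing. Optimal schedules were studied for linear demand by Donaldson \cite{donaldson}, for powers $t^r$ with $r>-2$ by Barbosa and Friedman \cite{barbosa}, and for increasing log-concave demand by Henery \cite{henery}. Treating a slowly varying rate as locally constant is Newell's continuum approximation \cite{newell}. Proposition~\ref{prop:second} is an error bound in that spirit, for an online rule in discrete time. Worst-case ratios of lot-sizing heuristics are studied in \cite{bitran, heuvel}. Bitran, Magnanti and Yanasse \cite{bitran} also bound the error of partitioning the horizon by setup costs, and Lemma~\ref{lem:cut} is a version of that fact.

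Section~\ref{sec:model} restates the problem in terms of partitions. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:upper} and~\ref{sec:sharp}, and Theorem~\ref{thm:best} in Section~\ref{sec:every}.

\section{Model and classical facts}\label{sec:model}

\begin{defn}[Session, schedule and rule \cite{schiavo}]
A \textbf{session} of horizon $T\ge2$ is a sequence $a_1,\dots,a_{T-1}\ge0$. A \textbf{schedule} $r\in\{0,1\}^T$ has history $h_1=0$, $h_{t+1}=(1-r_t)h_t+a_t$, and cost $\sum_{t=1}^T(r_tK+h_t)$. A \textbf{rule} chooses $r_t$ as a function of $a_1,\dots,a_{t-1}$.
\end{defn}

Dividing the growth by $K$, we assume from now on that $K=1$. For an interval of indices $B=[s,t)=\{s,\dots,t-1\}$, define its \textbf{mass}, \textbf{rent} and \textbf{cost} by
\[
a(B)=\sum_{u\in B}a_u,\qquad R(B)=R(s,t)=\sum_{u\in B}(t-u)a_u,\qquad c(B)=1+R(B).
\]
A \textbf{partition} $\Pi$ of an interval $I$ divides it into intervals called \textbf{blocks}, and $c(\Pi)$ is the sum of their costs. We write $\opt(I)$ for the least cost of a partition, and $\exc(\Pi)=c(\Pi)-\opt(I)$ for the \textbf{excess}.

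A schedule defines a partition $\Pi$ of $[1,T)$, in which a reset at call $t$, $1<t<T$, starts a block at $t$. The schedule costs $c(\Pi)-1+r_1+r_T$. So the loss of a rule lies between $\exc(\Pi)$ and $\exc(\Pi)+2$, and we work with the excess. In these terms, a rule reads $a_u$ and then decides whether the current block ends with $u$.

\begin{defn}[Threshold partition]
The \textbf{threshold partition} of $I$ is built from left to right by ending each block as soon as its rent is at least $1$. Such a block is \textbf{complete}, and only the last block can be incomplete. We write $E(I)$ for the largest excess of the threshold partition of a subinterval of $I$.
\end{defn}

If $B$ is split into a left part $B_1$ and a right part $B_2$, then
\[
R(B)=R(B_1)+R(B_2)+a(B_1)|B_2|,
\]
and we say that the split \textbf{saves} $a(B_1)|B_2|$. In particular, the rents of disjoint subintervals of $I$ add up to at most $R(I)$. Hence there are at most $R(I)$ complete blocks, and
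\begin{equation}\label{eq:crude}
E(I)\le1+2R(I).
\end{equation}
A block is \textbf{stable} if no split saves more than $1$, and \textbf{light} if $R(B)-a(B)<1$. The quantity $R(B)-a(B)$ is the rent of $B$ without its last index. It also equals the sum of $a_u$ over all pairs $u<u'$ in $B$. So threshold blocks are light, subintervals of light blocks are light, and light blocks are stable. The blocks of an optimal partition are stable too.

\begin{lem}\label{lem:cut}
Let $I$ be cut into intervals $I_1,\dots,I_k$. Let $\Pi$ be a partition of $I$, and let $\Pi_i$ be the partition it induces on $I_i$.
\begin{enumerate}[nosep]
\item $\opt(I)\ge\sum_i\opt(I_i)-k$ and $\exc(\Pi)\ge\sum_i\exc(\Pi_i)-k$.
\item If the blocks of $\Pi$ are light, then $\exc(\Pi)\le\sum_i\exc(\Pi_i)+k$. A partition consisting of one light block has excess less than $1$.
\item $E(I)\le\sum_i(E(I_i)+3)$.
\item If $I$ contains $N$ disjoint intervals of rent at least $1$, then $\opt(I)\ge N$.
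\end{enumerate}
\end{lem}

\begin{proof}
(1) A cut raises the cost of any partition by at most $1$, and $\opt(I)\le\sum_i\opt(I_i)$.

(2) Cutting a light block does not lower the cost, so $c(\Pi)\le\sum_ic(\Pi_i)$. Now use~(1). A light block $B$ costs less than $2+a(B)$, while $\opt(B)\ge1+a(B)$.

(3) On each $I_i$ that it meets, a threshold partition induces a light block followed by the threshold partition of a possibly empty subinterval. Apply~(2) to these at most $2k$ intervals.

(4) In any partition, each of the $N$ intervals either lies in a block, and accounts for $1$ of its rent, or contains the first index of a block, and accounts for its price.
\end{proof}

Under a constant rate $\alpha$, blocks of length $\ell$ cost $f_\alpha(\ell)=\frac1\ell+\frac{\alpha(\ell+1)}2$ per index. Put $\alpha_j=\frac2{j(j+1)}$ for $j\ge1$, and $\alpha_0=\infty$. Since
\[
f_\alpha(j+1)-f_\alpha(j)=\tfrac12(\alpha-\alpha_j),
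\]
the length $\ell$ minimizes $f_\beta$ exactly when $\alpha_\ell\le\beta\le\alpha_{\ell-1}$. This is the discrete economic order quantity, as in \cite[Section~2]{schiavo}. We write $\osc(B)=\max_Ba-\min_Ba$ and $d_u=a_{u+1}-a_u$.

\begin{lem}\label{lem:rate}
Let $B=[s,s+\ell)$.
\begin{enumerate}[nosep]
\item If $B$ is a complete threshold block, then $\ell$ minimizes $f_\beta$ for some $\beta\in[\min_Ba,\max_Ba]$.
\item If $\ell$ minimizes $f_\beta$, then for all real $\beta'$ and integers $m\ge1$,
\[
f_{\beta'}(\ell)-f_{\beta'}(m)\le\tfrac12|\beta'-\beta|\cdot\min\bigl\{|\ell-m|,\ \#\{j\ge1:\alpha_j\text{ lies weakly between }\beta\text{ and }\beta'\}\bigr\}.
\]
\item $c(B)=\sum_{u\in B}f_{a_u}(\ell)-\sum_{j=1}^{\ell-1}\frac{j(\ell-j)}2\,d_{s+j-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) From $R(B)\ge1$ we get $\max_Ba\ge\alpha_\ell$, and from lightness $\min_Ba<\alpha_{\ell-1}$.

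(2) For $m<\ell$ the difference is $\frac12\sum_{j=m}^{\ell-1}(\beta'-\alpha_j)$, where every $\alpha_j\ge\beta$. A term is positive only if $\beta\le\alpha_j<\beta'$, and it is then at most $\beta'-\beta$. The case $m>\ell$ is symmetric.

(3) We have $c(B)-\sum_uf_{a_u}(\ell)=\sum_{i=0}^{\ell-1}(\frac{\ell-1}2-i)a_{s+i}$. The first $j$ coefficients add up to $j(\ell-j)/2$. Sum by parts.
\end{proof}

Finally, a positive sequence is $p$-concave exactly when each inner term is at least the power mean of order $p$ of its two neighbours. So it is also $p'$-concave for every $p'<p$. It is unimodal, and its subintervals and its reversal are $p$-concave. For positive increments we use the time scale
\[
\lambda_u=a_u^{-1/2},\qquad \Delta\lambda_u=\lambda_{u+1}-\lambda_u.
\]
The growth is $(-\frac12)$-concave exactly when $\lambda$ is convex. A condition on $\Delta\lambda$ in an interval refers to pairs $u,u+1$ inside it. For $p<0$ we put $\gamma=1/|p|$, so that $p>-\frac12$ means $\gamma>2$.

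\section{The upper bound}\label{sec:upper}

We bound $E$ on several kinds of interval and then cut a piece into such intervals. Fix $\varepsilon=\frac1{100}$. An interval on which $\lambda\ge1$ is \textbf{gentle} if $\lambda$ is monotone and $|\Delta\lambda|\le\varepsilon$. It is \textbf{steep} if $\Delta\lambda>\varepsilon$. The growth decays on a steep interval.

\begin{lem}\label{lem:narrow}
We have $E(I)=O(1)$ in each of the following cases: $a\ge1$ on $I$; $a\le|I|^{-2}$ on $I$; $a$ is monotone on $I$ with values in $[\alpha,2\alpha]$, where $0<\alpha\le1$.
\end{lem}

\begin{proof}
In the first case the threshold blocks are singletons, which is optimal because every split saves at least $1$. The second case follows from~\eqref{eq:crude}.

In the third case, a stable block of length $\ell$ has $\lfloor\ell/2\rfloor^2\alpha\le1$, so $\ell\le3\alpha^{-1/2}$. The oscillations of the blocks of a partition add up to at most $\alpha$. So, for the threshold partition and for an optimal one, the last sums in Lemma~\ref{lem:rate}(3) total $O(1)$. The excess is therefore $\sum_u(f_{a_u}(\ell_u)-f_{a_u}(m_u))+O(1)$, where $\ell_u$ and $m_u$ are the lengths of the threshold block and the optimal block containing $u$. By Lemma~\ref{lem:rate}(1) and~(2), a complete block $B$ contributes $O(\osc(B)/\alpha)$ to this sum. An incomplete block contributes at most $1+2\alpha\ell^2\le19$. The same argument applies to subintervals.
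\end{proof}

This gives a constant for each doubling of the growth. On gentle intervals the constant can be replaced by the slope of $\lambda$.

\begin{prop}[Second-order bound]\label{prop:second}
Let $I$ be gentle. Let $\delta_k$ be the largest $|\Delta\lambda_u|$ in $I$ with $2^k\le\lambda_u<2^{k+1}$, or $0$ if there is none. Then, with an absolute constant,
\[
E(I)=O\Bigl(1+\sum_{k}\delta_k+\sum_u|\Delta\lambda_{u+1}-\Delta\lambda_u|\Bigr).
\]
\end{prop}

\begin{proof}
The right side does not increase on passing to a subinterval. So it suffices to treat the threshold partition of $I$ itself, with $|I|\ge2$. At the last index of $I$, let $d_u$ repeat its preceding value.

\medskip
\noindent\emph{Step 1: bound the lengths of the blocks.}\par\nopagebreak\smallskip
If $|u'-u|\le10\lambda_u$, then $|\lambda_{u'}-\lambda_u|\le\lambda_u/10$. Let $j=\lceil2\lambda_u\rceil\le3\lambda_u$. If a block contains $2j$ consecutive indices including $u$, the split in their middle saves at least $j^2a_u/2\ge2$. Hence a stable block containing $u$ has length less than $6\lambda_u$.

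\medskip
\noindent\emph{Step 2: spread the trend over the indices.}\par\nopagebreak\smallskip
Put
\[
\varphi_u(\ell)=f_{a_u}(\ell)-\frac{\ell^2-1}{12}\,d_u.
\]
The weights $j(\ell-j)/2$ in Lemma~\ref{lem:rate}(3) add up to $\ell(\ell^2-1)/12$. So a block $B$ of length $\ell$ satisfies
\[
\Bigl|c(B)-\sum_{u\in B}\varphi_u(\ell)\Bigr|\le\ell^3\sum_{u,u+1\in B}|d_{u+1}-d_u|.
\]
By the mean value theorem, $d_u=-2\Delta\lambda_u/\xi_u^3$ with $\xi_u$ between $\lambda_u$ and $\lambda_{u+1}$. Hence
\[
\lambda_u^3\,|d_{u+1}-d_u|=O\Bigl(|\Delta\lambda_{u+1}-\Delta\lambda_u|+\frac{(\Delta\lambda_u)^2}{\lambda_u}+\frac{(\Delta\lambda_{u+1})^2}{\lambda_{u+1}}\Bigr).
\]
Since $\lambda$ is monotone, $\sum_u(\Delta\lambda_u)^2/\lambda_u\le\sum_k\delta_k2^{-k}(2^k+1)\le2\sum_k\delta_k$. Apply these bounds and Step~1 to the threshold partition and to an optimal one. Up to an error of the claimed size, the excess is
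\begin{equation}\label{eq:point}
\sum_{u\in I}\bigl(\varphi_u(\ell_u)-\varphi_u(m_u)\bigr),
\end{equation}
where $\ell_u$ and $m_u$ are the lengths of their blocks containing $u$. An incomplete threshold block contributes at most $O(1)$ to~\eqref{eq:point}. Indeed, it has $O(\lambda_u)$ indices, its terms $f_{a_u}(\ell_u)$ add up to $O(1)$, and $|d_u|(\ell_u^2+m_u^2)=O(1/\lambda_u)$.

\medskip
\noindent\emph{Step 3: charge each index to the nearby rates $\alpha_j$.}\par\nopagebreak\smallskip
Let $u$ lie in a complete threshold block $B$, and take $\beta$ from Lemma~\ref{lem:rate}(1). With $\beta'=a_u-d_u(\ell_u+m_u)/6$ we have the identity
\[
\varphi_u(\ell_u)-\varphi_u(m_u)=f_{\beta'}(\ell_u)-f_{\beta'}(m_u).
\]
Put $w_u=\osc(B)+2\lambda_u|d_u|$. By Step~1, $|\beta-a_u|+|\beta'-a_u|\le w_u$. Let $U_j$ be the set of indices $u$ in complete blocks with $|\alpha_j-a_u|\le w_u$. By Lemma~\ref{lem:rate}(2), the complete blocks contribute at most $\sum_{j\ge1}\sum_{u\in U_j}w_u$ to~\eqref{eq:point}.

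Let $\delta(u)$ be the largest $|\Delta\lambda_{u'}|$ with $|u'-u|\le6\lambda_u$. For these $u'$ we have $|d_{u'}|\le3\delta(u)/\lambda_u^3$, so
\[
w_u\le24\,\delta(u)\,a_u\le a_u/4.
\]
Fix $j$ with $2^k\le j<2^{k+1}$, and put $\bar\delta_k=\delta_{k-1}+\delta_k+\delta_{k+1}$. For $u\in U_j$ we get $\frac38j^2\le\lambda_u^2\le\frac54j^2$. Then $j/2\le\lambda_{u'}\le2j$ for the $u'$ above, so $\delta(u)\le\bar\delta_k$ and $w_u\le\eta:=64\bar\delta_k/j^2$.

All increments that enter the definition of $w_u$, for $u\in U_j$, lie within $2\eta$ of $\alpha_j$. By monotonicity, the oscillations of the blocks meeting $U_j$ add up to at most $4\eta$, and $\sum_{u\in U_j}|d_u|\le8\eta$. These blocks have length $O(j)$, so $\sum_{u\in U_j}w_u=O(j\eta)=O(\bar\delta_k/j)$. The sum over $j$ is $O(\sum_k\delta_k)$.
\end{proof}

On a steep interval, $p$-concavity forces the decay to continue.

\begin{lem}\label{lem:steep}
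Let $p>-\frac12$, and let $I$ be steep and $p$-concave with $|I|\ge2$. Its indices can be shifted to start at an integer $v\ge1$ with $v^2a_v=O(1)$, in such a way that:
\begin{enumerate}[nosep]
\item if $p>0$, then $|I|\le v$;
\item if $p=0$, then $a_u\le a_ve^{1-u/v}$;
\item if $p<0$, then $u^\gamma a_u$ is nonincreasing.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\lambda\ge1$ be the first time scale, and $\rho$ the ratio of the second increment to the first. Then $\ln\rho\le-2\ln(1+\varepsilon/\lambda)\le-\varepsilon/\lambda$. So there is an integer $v=O(\lambda)$ with $|\rho^p-1|\ge1/v$ if $p\ne0$, and with $\ln\rho\le-1/v$ if $p=0$. Start the numbering at $v$.

For $p>0$, concavity gives $0<a_{v+j}^p\le a_v^p(1-j/v)$, which proves~(1). Concavity of $\ln a$ gives~(2). For $p<0$, the sequence $y_u=a_u^p$ is convex, so $u(y_{u+1}-y_u)-y_u$ is nondecreasing. It is nonnegative at $u=v$. Hence $y_u/u$ is nondecreasing, and $u^\gamma a_u=(u/y_u)^\gamma$ is nonincreasing.
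\end{proof}

We record what follows from these conclusions alone. In case~(3),
\begin{equation}\label{eq:mass}
\sum_{u\ge s}a_u\le2sa_s=O\bigl(v^{-1}(s/v)^{1-\gamma}\bigr),
\end{equation}
and in case~(2) this sum is $O(v^{-1}e^{-s/v})$. In both cases $a(I)=O(1)$. Since $R(s,t)\le(t-s)\sum_{u\ge s}a_u$, there is $\kappa=\kappa(p)>0$ such that
\begin{equation}\label{eq:jump}
R(s,t)\ge1\quad\Longrightarrow\quad\frac tv\ge\frac sv+
\begin{cases}\kappa\,e^{s/v}&\text{if }p=0,\\ \kappa\,(s/v)^{\gamma-1}&\text{if }p<0.\end{cases}
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cut}(3) it suffices to bound $E$ on one piece, which we may take positive. Cut it at its maximum and wherever $a$ crosses $n^{-2}$ or a power of $2$ in $[n^{-2},1]$. This gives $O(\log n)$ intervals covered by Lemma~\ref{lem:narrow}, and settles the case $p\le-\frac12$.

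Let $p>-\frac12$, and fix $p'\in(-\frac12,0)$ with $p'\le p$. Since $\lambda$ is convex, we can cut the piece where $\Delta\lambda$ crosses $-\varepsilon$, $0$ and $\varepsilon$, and where $\lambda$ crosses $1$. This gives at most eight intervals. Those with $a\ge1$ are covered by Lemma~\ref{lem:narrow}, and singletons have no excess. Each other interval $I$ is gentle, or steep after reversal, or steep, and at most one is steep.

\smallskip
\emph{Gentle intervals.} By convexity, $\sum_u|\Delta\lambda_{u+1}-\Delta\lambda_u|\le\varepsilon$. Let $\sigma=-2p'\in(0,1)$ and $\Lambda=\max_I\lambda$. The sequence $\lambda^\sigma$ is convex and monotone, so its differences are largest in absolute value at the end where $\lambda=\Lambda$. The mean value theorem gives $|\Delta\lambda_u|=O((\lambda_u/\Lambda)^{1-\sigma})$. So $\sum_k\delta_k$ is bounded by a geometric series, and $E(I)=O(1)$ by Proposition~\ref{prop:second}.

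\smallskip
\emph{Intervals that are steep after reversal.} Apply Lemma~\ref{lem:steep}(3) with exponent $p'$ to the reversed sequence, and let $\gamma'=1/|p'|>2$. In the new numbering, the rent of the original interval is
\[
\sum_{u\ge v}(u-v+1)a_u\le v^{\gamma'}a_v\sum_{u\ge v}u^{1-\gamma'}=O(v^2a_v)=O(1).
\]
So $E(I)=O(1)$ by~\eqref{eq:crude}.

\smallskip
\emph{The steep interval.} If $p>0$, then $R(I)\le v^2a_v=O(1)$, and~\eqref{eq:crude} applies again. Let $p\le0$. Subintervals of $I$ are steep, so it suffices to consider the threshold partition of $I$. If it has $N$ complete blocks, it costs at most $2(N+1)+a(I)$, because its blocks are light. By Lemma~\ref{lem:cut}(4) its excess is at most $N+O(1)$.

To bound $N$, follow $z=s/v\in[1,n+1]$ along the endpoints $s$ of the blocks. By~\eqref{eq:jump}, each complete block adds at least $\kappa$ to $z$, so $z$ passes any fixed constant after $O(1)$ blocks. If $p=0$, each later block takes $z$ to at least $2^z$, so $N\le\log^*n+O(1)$. If $p<0$, each block takes $y=\kappa^{1/(\gamma-2)}z$ to at least $y^{\gamma-1}$, so $N\le\ln\ln n/\ln(\gamma-1)+O(1)$.
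\end{proof}

\section{Sharpness}\label{sec:sharp}

The hard sessions are geometric and power-law decays. On a fast decay the threshold rule pays a full reset price in rent in every cycle. Resetting earlier removes almost all of this rent and adds only a bounded number of cycles.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In each case we give one piece $a_1,\dots,a_n$ with $a_1=1$. In a concatenation of $Q$ copies, the first index of each copy ends a threshold block. So the rule induces the same partition on every copy, and by Lemma~\ref{lem:cut}(1) it suffices to treat $Q=1$. Every complete block costs at least $2$.

\smallskip
For $p=0$, take $a_u=2^{1-u}$. A threshold block $[s,t)$ has $t\le s+2^{s-1}\le2^s$, so the threshold partition costs at least $2\log^*n-O(1)$. The comparator starts blocks at $1$, at $s_0=8$ and at $s_{k+1}=2^{s_k/2}$. The rents $R(s_k,s_{k+1})\le2^{2-s_k/2}$ have a bounded sum, and $s_{k+1}/4\ge2^{s_k/4}$. So the comparator costs at most $\log^*n+O(1)$.

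\smallskip
For $-\frac12<p<0$, take $a_u=u^{-\gamma}$, and write $\omega=\ln\ln n/\ln(\gamma-1)$. Since $R(s,t)\ge(t-2s)s(2s)^{-\gamma}$, a threshold block $[s,t)$ has $t=O(s^{\gamma-1})$. So the threshold partition costs at least $2\omega-O(1)$. Let $b=2^{1/(\gamma-2)}$. The comparator starts blocks at $1$ and at $s_k=\lceil b^k\exp((\gamma-1)^k)\rceil$ for $k\ge0$. It has at most $\omega+O(1)$ blocks, and
\[
R(s_k,s_{k+1})\le2s_{k+1}s_k^{1-\gamma}\le4b\,2^{-k}.
\]
So it costs at most $\omega+O(1)$.

\smallskip
For $p\le-\frac12$, take $a_u=u^{-2}$. As $s\to\infty$ with $t/s\to q$, the Riemann sum $R(s,t)$ tends to $q-1-\ln q$. This limit exceeds $1$ at $q=e^{1.15}$. So the threshold partition costs at least $\frac2{1.15}\ln n-O(1)$. Starting blocks at the indices $\lceil e^k\rceil$ costs $(e-1+o(1))\ln n$. As $\frac2{1.15}>1.73>e-1$, the excess is $\Omega(\log n)$.
\end{proof}

\section{The rule or the shape?}\label{sec:every}

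We now prove Theorem~\ref{thm:best}. For $p<-\frac12$ its upper bound is given by the threshold rule. The next two subsections give the other upper bounds, and the last gives the lower bounds.

\subsection{Above the critical exponent: a tapered threshold}

Since the classes are nested, we may assume that $-\frac12<p<0$. Call $u\ge3$ a \textbf{tail index} if the interval $\{u-2,u-1,u\}$ is $p$-concave and steep. A \textbf{tail} is a maximal interval of tail indices. Tails are steep and $p$-concave, and a rule recognizes a tail index when it reads it.

\begin{defn}[Tapered rule]
Fix an integer $k_0\ge1$. The \textbf{tapered rule} ends the current block with $u$ if its rent is at least $\theta$. If $u$ is not a tail index, $\theta=1$. If $u$ lies in a tail in which the rule has already ended $j$ blocks, $\theta=\theta_j:=\min\{1,2^{k_0-j}\}$.
\end{defn}

The thresholds in a tail have a bounded sum. We must check that lowering them does not create many more blocks.

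\begin{lem}\label{lem:taper}
There is $k_0=k_0(p)$ with the following property. Let $I$ be steep and $p$-concave, and partition it by ending the $j$-th block as soon as its rent is at least $\theta_j$, for $j=1,2,\dots$. Then the excess is $O(1)$.
\end{lem}

\begin{proof}
Assume $|I|\ge2$ and number $I$ as in Lemma~\ref{lem:steep}. Extend the growth to all $u\ge v$ by keeping $u^\gamma a_u$ constant after the end of $I$. Then \eqref{eq:mass} and~\eqref{eq:jump} still hold. Let $v=s_1<s_2<\cdots$ be the starts of the blocks on the extended sequence.

Choose an integer $A\ge1$ with $\kappa A^{\gamma-2}\ge3$. Let $t_0<t_1<\cdots$ be the starts of the threshold blocks from $t_0=Av$ on. By~\eqref{eq:jump}, $t_{i+1}\ge4t_i$. Counting only the indices in $[t_i,2t_i)$,
\[
1>R(t_i,t_{i+1}-1)\ge t_i(t_{i+1}-2t_i)a_{2t_i}\ge\tfrac12t_it_{i+1}a_{2t_i}.
\]
Let $D_i=s_{k_0+i}/t_i$, and write $[s,s')$ for the block number $k_0+i$. If $D_i\ge2$, then $a_s\le(2/D_i)^\gamma a_{2t_i}$, and~\eqref{eq:mass} gives
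\[
2^{-i}\le R(s,s')\le2s'sa_s\le2^{\gamma+1}D_i^{1-\gamma}s't_ia_{2t_i}\le2^{\gamma+2}D_i^{1-\gamma}D_{i+1}.
\]
Let $b=2^{1/(\gamma-2)}$, and choose $D\ge2$ with $D^{\gamma-2}\ge2^{\gamma+2}b$. By the last display, $D_i\ge Db^i$ implies $D_{i+1}\ge Db^{i+1}$. The first $k_0$ thresholds equal $1$, so $s_{k_0}\ge(1+\kappa(k_0-1))v$ by~\eqref{eq:jump}. We choose $k_0$ so that this is at least $DAv$. Then $D_0\ge D$, and $s_{k_0+i}\ge t_i$ for every $i\ge0$.

If the partition of $I$ has $k_0+N$ blocks with $N\ge0$, then $t_N\in I$, and $\opt(I)\ge N$ by Lemma~\ref{lem:cut}(4). So there are at most $\opt(I)+k_0$ blocks. The $j$-th block $B$ has rent at most $\theta_j+a(B)$. The excess is therefore at most $k_0+\sum_j\theta_j+a(I)=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best} for $p>-\frac12$]
If $u$ is a tail index and $u-1,u,u+1$ lie in one piece, then $u+1$ is a tail index, by convexity of $\lambda$. So a tail can end only at the first or last index of a piece, and there are at most $2Q$ tails. On each, the rule induces a light block followed by a partition as in Lemma~\ref{lem:taper}.

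The other indices form at most $3Q$ intervals, each inside a piece. These contain no steep subinterval of three indices, so the proof in Section~\ref{sec:upper} gives $E=O(1)$ for them. On each, the rule induces a light block followed by a threshold partition. All blocks of the rule are light, so Lemma~\ref{lem:cut}(2) bounds its excess by $O(Q)$.
\end{proof}

\subsection{At the critical exponent: planning with the slope}

When $\lambda$ is linear, the problem becomes stationary in the variable $\ln\lambda$, up to discretization. The best cycle length in this variable depends on the slope of $\lambda$, and Section~\ref{sec:sharp} shows that the threshold rule can miss it. The next rule computes it from the observed slope.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:best} for $p=-\frac12$]
Let $n\ge100$ and $Z=\max\{100,\log_2n\}$.

\medskip
\noindent\emph{Step 1: parse the session.}\par\nopagebreak\smallskip
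We divide the slopes $\delta=|\Delta\lambda|$ into $O(\log Z)$ disjoint \emph{ranges}, writing $\delta_0<\delta_1$ for the endpoints of a range. For $\Delta\lambda>0$, divide $(1/Z,n]$ into ranges with $\ln(1+\delta_1)\le2\ln(1+\delta_0)$. For $\Delta\lambda<0$, divide $(1/Z,\frac12]$ into ranges with $\delta_1\le2\delta_0$, and $(\frac12,1-1/Z]$ into $\lceil\ln Z\rceil$ ranges of equal width.

Call an interval \emph{simple} if it is of one of the following kinds. In (b)--(d) we also require that $\lambda$ is convex and monotone, with $Z\le\lambda\le n$.
\begin{enumerate}[nosep,label=(\alph*)]
\item It has $\lambda<Z$ and falls under the first or third case of Lemma~\ref{lem:narrow}, or it has $a<n^{-2}$ and at most $n$ indices.
\item $|\Delta\lambda|\le1/Z$.
\item $\Delta\lambda<-(1-1/Z)$.
\item All its slopes lie in one range.
\end{enumerate}
Subintervals of simple intervals are simple, and each piece can be cut into $O(\log Z)$ simple intervals. So the greedy parsing into longest simple intervals, which can be done online, has $O(Q\log Z)$ parts.

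The rule ends a block with each of the first two indices of a part. It then knows the kind and the range, and treats the rest $J$ of the part as described below. On kinds (a) and~(b) it uses the threshold partition. Parts of kinds (c) and~(d) have mass at most $\sum_{j\ge0}(Z+j/Z)^{-2}\le2$. So in all cases, a block still open at the end of a part has mass at most $2$, and extending it by the first index of the next part adds at most $2$ to the rent of that mass. By the first inequality of Lemma~\ref{lem:cut}(1), it suffices to obtain excess $O(1)$ on each $J$.

For (a) this is Lemma~\ref{lem:narrow}. For (b) it is Proposition~\ref{prop:second}, as $(1+\log_2n)/Z\le2$. On kind~(c) the rule uses a single block. Put $\delta=1-1/Z$. The mass before an index $u$ is at most $1/(\delta\lambda_u)$, and at most $\lambda_u/\delta$ indices remain from $u$ on. So $R(J)=O(\sum_u1/\lambda_u)=O(Z)$, and every split saves at most $\delta^{-2}\le1+3/Z$. An optimal partition makes $k=O(Z)$ splits. Together they save at most $k(1+3/Z)$ and cost $k$, so the single block has excess $O(1)$.

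\medskip
\noindent\emph{Step 2: pass to continuous time on kind~(d).}\par\nopagebreak\smallskip
Write $J=\{1,\dots,m\}$, so that the second index of the part is $0$. Interpolate $\lambda$ linearly on $[0,m]$. In the continuous problem, blocks have real endpoints, and $[s,t]$ costs $1+\int_s^t(t-y)\lambda(y)^{-2}dy$. The mass of $[u-1,u]$ lies between $a_{u-1}$ and $a_u$, in the same order for all $u$. So the continuous optimum is at most the discrete optimum on $\{0,\dots,m-1\}$ or on $J$, and hence at most $\opt(J)+2$.

Conversely, given an online continuous rule, start a discrete block at $\lceil t\rceil+1$ whenever it cuts at time $t$. This uses only increments already read. Each $a_u$ with $u<m$ is at most the mass of a neighbouring unit interval, on the same side for all $u$. It waits at most $3$ longer than any interior point of that interval. So the discrete cost exceeds the continuous cost by at most $3a(J)\le6$. It remains to find a continuous rule with excess $O(1)$.

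\medskip
\noindent\emph{Step 3: plan in logarithmic coordinates.}\par\nopagebreak\smallskip
Let $\tau=\pm1$ be the sign of $\Delta\lambda$, and use the increasing coordinate $x=\tau\ln\lambda$. Let $\delta(x)\in[\delta_0,\delta_1]$ be the absolute slope at $x$. It is nondecreasing if $\tau=1$ and nonincreasing if $\tau=-1$. The rent of a block becomes
\[
\iint_{x<x'}\frac{e^{\tau(x'-x)}}{\delta(x)\delta(x')}\,dx\,dx'.
\]
For a constant slope $\delta$ and length $\ell$ in the coordinate $x$, this is $\psi(\ell)/\delta^2$, where $\psi(\ell)=e^{\tau\ell}-1-\tau\ell$. Note that $\psi(\ell)/\ell$ is nondecreasing. Halving a block saves at least $(e^{\tau\ell/2}-1)^2/\delta_1^2$. So we may restrict the comparator to lengths at most $\ell_1=2|\ln(1+\tau\delta_1)|$. Define
\[
\mu(\delta)=\min_{0<\ell\le\ell_1}\frac{1+\psi(\ell)/\delta^2}{\ell},\qquad W=\ell_1\bigl(\mu(\delta_0)-\mu(\delta_1)\bigr).
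\]
A block of length $\ell\le\ell_1$ costs at least $\ell$ times the least value of $\mu(\delta(x))$ on it. Since $\mu(\delta(x))$ is monotone, the comparator pays at least $\int\mu(\delta(x))\,dx-W$.

At the start of a block, the rule observes the slope $\delta$ and chooses a length attaining $\mu(\delta)$. If the slope stayed at this value, a block of length $\ell$ would cost $\ell\mu(\delta)$, or at most $1+\ell\mu(\delta)$ for the truncated last block. These amounts total at most $\int\mu(\delta(x))\,dx+W+1$.

If $\tau=1$, the true costs are no larger, so the excess is at most $1+2W$. The choice $\ell=\ln(1+\delta_0)$ has $\psi(\ell)\le\delta_0^2$. It gives $\mu(\delta_0)\le2/\ln(1+\delta_0)$, and so $W\le8$.

If $\tau=-1$, the true costs are larger by at most $\Gamma=\psi(\ell_1)(\delta_0^{-2}-\delta_1^{-2})$ in total. Using the minimizer for $\delta_1$ in $\mu(\delta_0)$ shows that $W\le\Gamma$. So the excess is at most $1+3\Gamma$. If $\delta_1\le\frac12$, then $\psi(\ell_1)\le\ell_1^2/2\le8\delta_1^2$, and $\Gamma\le32$. Otherwise $\psi(\ell_1)\le\ell_1\le2\ln Z$ and $\delta_0^{-2}-\delta_1^{-2}\le16/\ln Z$, and again $\Gamma\le32$.

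The total excess is $O(Q\log Z)=O(Q\log\log n)$.
\end{proof}

\subsection{Lower bounds: steepening after a reset}

The adversary steepens the decay shortly after a reset. The rule is left with old history and needs another reset to clear it. A schedule that knows the future resets after the change instead. It falls behind the rule in time, but it can catch up cheaply over many cycles.

\begin{lem}\label{lem:adv}
For every integer $g\ge1$ there is $G=2^{2^{O(g)}}$ with the following property. For every rule and every real $\lambda_1\ge1$ there is a session that starts with $a_1=\lambda_1^{-2}$, has between $2$ and $G\lambda_1$ increments, has $\lambda$ convex with $1\le\Delta\lambda\le G$, and on which the rule has excess at least $g$.
\end{lem}

\begin{proof}
\noindent\emph{Step 1: build the session.}\par\nopagebreak\smallskip
Put $H=6(g+1)$ and $m=30(g+9)$, and define
\[
\nu_0=0,\qquad\nu_i=12\nu_{i-1}+\lceil\log_2(25H)\rceil,\qquad\delta_i=2^{6\nu_i},\qquad A_i=\delta_i^{-2}.
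\]
We shall choose indices $1=k_0<k_1<\cdots$ and give $\lambda$ the slope $\delta_i$ between $k_i$ and $k_{i+1}$. Let $x_i(u)=\lambda_{k_i}/\delta_i+u-k_i$. Then $a_u\le A_i/x_i(u)^2$ for $u\ge k_i$, with equality up to $k_{i+1}$.

If the current block $B$ of the rule ever has rent above $H$, we stop. Then $\ell=|B|\ge2$, since $a\le1$. As the growth decreases, the split after $\lceil\ell/2\rceil$ indices saves at least $\frac12a(B)\cdot\frac\ell3\ge R(B)/6>g+1$. So the excess is at least $g$ in this case.

Otherwise we play stages $i=1,\dots,m$, beginning with $e_0=1$. Given the start $e_{i-1}$ of a block of the rule, put
\[
X_i=\lceil x_{i-1}(e_{i-1})\rceil,\qquad k_i=e_{i-1}+X_i,\qquad b_i=k_i+X_i.
\]
Let $u_0$ be the larger of $b_i$ and the rule's first block start after $e_{i-1}$. With $\nu=\nu_i$, let $u_1<\dots<u_\nu$ be its first $\nu$ block starts after $u_0$, and set $e_i=u_\nu$. The session ends with the index $e_m-1$. We define $b_{m+1}$ by the same formulas, and truncate all partitions at the end of the session.

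\medskip
\noindent\emph{Step 2: bound the lead of the rule.}\par\nopagebreak\smallskip
Fix $i$, and write $x=x_i$ and $A=A_i$. Since $x_{i-1}(k_i)\le2X_i$ and $\delta_i\ge2\delta_{i-1}$, we have $x(k_i)\le X_i$ and $X_i\le x(b_i)\le2X_i$. The interval $[e_{i-1},k_i)$ has mass at least $A_{i-1}/(4X_i)$. If $u_0>b_i$, then $[e_{i-1},u_0)$ is a block of rent at most $H$, so $u_0-k_i\le4HX_i/A_{i-1}$. In either case
\begin{equation}\label{eq:lead}
x(u_0)\le5HX_i/A_{i-1}\le2^\nu X_i/5.
\end{equation}
Define $q$ by $q^\nu=x(u_\nu)/x(u_0)$. As $x(b_{i+1})\le5x(e_i)$, we obtain $x(b_{i+1})\le(2q)^\nu x(b_i)$.

\medskip
\noindent\emph{Step 3: compare with two partitions.}\par\nopagebreak\smallskip
Let $r_j=x(u_j)/x(u_{j-1})$. Comparison with an integral gives
\begin{equation}\label{eq:rent}
R(u_{j-1},u_j)\ge A(r_j-1-\ln r_j)\ge A(r_j/2-1).
\end{equation}
The rule has at least $\nu+1$ blocks in $[e_{i-1},e_i)$, and each $[u_{j-1},u_j)$ lies inside one of them. Put $\rho=A\nu q$. By the inequality of arithmetic and geometric means, these blocks cost at least
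\[
\nu+1+\rho/2-A\nu.
\]
We partition $[b_i,b_{i+1})$ using \emph{jumps}. A jump of ratio $r>0$ from $s\ge b_i$ is a block of $\lceil r\,x(s)\rceil$ indices, truncated at $b_{i+1}$. Unless truncated, it multiplies $x$ by at least $r$. The mass from $s$ on is at most $2A/x(s)$, so the jump has rent at most $2A(r+1)$. By Step~2 we can reach $b_{i+1}$ in two ways:
\begin{itemize}[nosep]
\item with $\nu$ jumps of ratio $2q$, at cost at most $\nu+4\rho+2A\nu$;
\item with one jump of ratio $16^\nu$ and $\nu$ jumps of ratio $q/8$, at cost at most $\nu+1+\rho/4+2A\nu+2A(16^\nu+1)$.
\end{itemize}
The cost of the rule on $[e_{i-1},e_i)$ exceeds that of the cheaper one by at least
\[
\max\{1-\tfrac72\rho,\ \tfrac14\rho\}-7A\,16^\nu\ge\tfrac1{15}-\tfrac7{256}>\tfrac1{30}.
\]
The remaining block $[1,b_1)$ has length at most $4\lambda_1$ and mass at most $2/\lambda_1$, so it costs at most $9$. The excess is at least $m/30-9=g$.

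\medskip
\noindent\emph{Step 4: bound the length.}\par\nopagebreak\smallskip
By~\eqref{eq:rent}, $r_j\le2(H/A+1)=2^{O(\nu)}$. With~\eqref{eq:lead} this gives $X_{i+1}\le2^{O(\nu_i^2)}X_i$. If we stop early, the same estimates hold for the unfinished block without its last index. Since $X_1\le2\lambda_1$ and $\nu_m=2^{O(g)}$, the length divided by $\lambda_1$ and all slopes are at most $2^{2^{O(g)}}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:best}]
After a fixed prefix, the decisions of a rule on the later increments again form a rule. So a construction that works against every rule can be repeated $Q$ times, and by Lemma~\ref{lem:cut}(1) it suffices to treat one piece. For $p=-\frac12$, apply Lemma~\ref{lem:adv} with $\lambda_1=1$ and $g=\Omega(\log\log n)$ chosen so that $G\le n$.

Let $p<-\frac12$ and $\sigma=-2p>1$. The growth is $p$-concave exactly when $\lambda^\sigma$ is convex, and this allows the slope of $\lambda$ to come down again. Fix $g=3$ and its constant $G$. We play in rounds, starting from $\lambda=1$. A round first applies Lemma~\ref{lem:adv}, ending at some value $\lambda=\Lambda$. It then extends $\lambda^\sigma$ linearly, repeating its last difference, until the last difference of $\lambda$ is at most $1$. The next round starts from the last value of $\lambda$ plus $1$. On any three consecutive indices, either $\lambda$ is convex or $\lambda^\sigma$ is linear. So the whole growth is $p$-concave.

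During the extension, the mean value theorem gives $\Delta\lambda_u\le G(\Lambda/\lambda_u)^{\sigma-1}$, so it ends with $\lambda=O(\Lambda)$. Each round therefore multiplies $\lambda$ by at most a constant $C=C(p)$. All differences of $\lambda$ but one per round are at least $1$, so $N$ rounds use at most $C^N+N$ indices. We can thus play $N=\Omega(\log n)$ rounds. They consist of at most $2N$ intervals, and on $N$ of these the rule has excess at least $3$. By Lemma~\ref{lem:cut}(1) its total excess is at least $N$.
\end{proof}

Three questions remain open. What is the exact worst-case loss of the threshold rule on one concave piece? Can a $2$-competitive rule have bounded loss on log-concave growth? Does randomization move the critical exponent $-\frac12$?

\end{document}
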